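# The price of label transfer in denoising smooth spatial transcriptomics images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the smallest worst-case Frobenius error that is compatible with accurate nearest-neighbour transfer of cell type labels to a denoised gene expression image. The image is Sobolev-smooth on a fine regular grid, has $d$ genes of abundance $O(1/d)$, and is observed through $R\in[d,d^2]$ Poisson reads. Labels are transferred from the true image, which the denoiser does not see.

As the margin between labels shrinks past a threshold, the error jumps by a polynomial factor. Above the threshold, a low-rank projection is optimal. Below it, kernel ridge regression is optimal, down to a second threshold where label transfer becomes impossible. Between the two, and for large $d$, every denoiser that is rate-optimal in Frobenius error, or whose output has low rank, mislabels most pixels of some rank-one image.

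These statements concern untransformed expression values. The error lower bound between the thresholds persists, capped at a constant, under the usual log transform. For single-cell data in an analogous regime we obtain the exact constant: no label-preserving denoiser has asymptotically smaller worst-case error than the raw counts.

## 1. Introduction

Denoising lets a spatial transcriptomics experiment use fewer reads. A denoised image should be close to the truth, and it should still reveal which cell type lies where. Kubal et al. [1] measured both properties when testing their method STARK, and obtained opposite rankings. The smoothers STARK and SPROD transferred labels best, while the low-dimensional methods GraphPCA and STAGATE had the smallest relative error. Their paper closes by questioning which metric should be used.

One might expect a better denoiser to win on both. We prove that, over a range of label margins, none can, and we find the cost in error of preserving labels.

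### 1.1. Mathematical formulation

#### 1.1.1. Gene expression images and sequencing noise

The pixels $q_1,\dots,q_m$ form a regular square grid in $\mathcal Q=[0,1]^2$. The ground truth $F^\star$ maps $\mathcal Q$ to the probability simplex on $d$ genes, and we work with $f=dF^\star$. We use the Poisson model of [1] with uniform sampling frequencies. The counts are independent, with
$$X_{ij}\sim\mathrm{Poisson}\big(\mu f_j(q_i)/m\big),\qquad \mu:=R/d .$$
A *denoiser* is any map, possibly randomized, from $\mathbf X$ to a real $m\times d$ matrix $\hat f$. We use the norms
$$\langle v,w\rangle_d=\frac1d\sum_jv_jw_j,\qquad |v|_d^2=\langle v,v\rangle_d,\qquad \|f\|^2=\frac1m\sum_i|f(q_i)|_d^2 .$$
Write $f^\circ$ for $f$ minus its mean over the pixels.

Let $\mathcal H$ be a reproducing kernel Hilbert space whose norm is equivalent to that of $H^s(\mathcal Q)$, with $s>1$. The exponential kernel of STARK gives $s=3/2$. Fix $B\ge2$. The class $\mathcal F_k$ consists of the images with
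$$0\le f_j\le B,\qquad \frac1d\sum_jf_j=1,\qquad \frac1d\sum_j\|f_j-1\|_{\mathcal H}^2\le B,\qquad \operatorname{rank}\,[f^\circ_j(q_i)]\le k .$$
The choice $k=d$ imposes no rank constraint.

#### 1.1.2. Performance metrics

**Relative error.** Since $1\le\|f\|^2\le B$, the *error* $\|\hat f-f\|^2$ equals the squared relative Frobenius error up to a constant.

**Label transfer.** We follow the test in [1], with an infinitely deep reference and, until Proposition 3.5, without the log transform. Each pixel has an arbitrary label $t_i$. Let $U$ be the orthogonal projector onto $r$ leading principal directions of the vectors $f^\circ(q_i)$, and define the scores
$$Z_i=Uf^\circ(q_i),\qquad \hat Z_i=U\hat f^\circ(q_i).$$
The transferred label $\hat t_i$ is the plurality label among the $\kappa$ points $Z_{i'}$ nearest to $\hat Z_i$, with ties broken arbitrarily. The experiments in [1] use $r=30$ and $\kappa=9$.

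Call pixel $i$ *$\Delta$-clear* if every $Z_{i'}$ within distance $\Delta$ of $Z_i$ has label $t_i$, and at least $\kappa$ of them lie within $\Delta/2$. For $\kappa=1$ this is the usual margin condition. Put
$$\mathrm{Miss}_\Delta=\frac1m\#\{i:\ i\text{ is $\Delta$-clear and }\hat t_i\ne t_i\}.$$
The label transfer accuracy is at most $1-\mathrm{Miss}_\Delta$.

Fix any $\varepsilon\in(0,1)$. A denoiser is *$\Delta$-faithful* if $\mathbb E\,\mathrm{Miss}_\Delta\le\varepsilon$ for every $f\in\mathcal F_k$, every labelling and every admissible $U$. We compare
$$\mathrm{Err}_0=\inf_{\hat f}\sup_{f\in\mathcal F_k}\mathbb E\|\hat f-f\|^2,\qquad \mathrm{Err}(\Delta)=\inf_{\hat f\ \Delta\text{-faithful}}\ \sup_{f\in\mathcal F_k}\mathbb E\|\hat f-f\|^2 .$$

### 1.2. Method overview

Projection by $U$ keeps only about a fraction $r/d$ of the noise. A noisy but nearly unbiased estimate can therefore transfer labels well, while a shrunken estimate may not.

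Resolving a margin $\Delta$ takes $n\asymp\Delta^{-2/s}$ spatial directions, and each direction kept without shrinkage costs $d/R$ in error. If the counts reveal which few directions carry the image, the rest can be dropped. Otherwise all $n$ must be kept, even for an image of rank one. This suggests two thresholds for $\Delta^2$:
$$\delta_{\min}=R^{-s/(s+1)},\qquad \delta_{\det}=(d/R^2)^{s/(2s+1)} .$$
The first is the limit for someone who knows $U$, and the second is the limit for someone who does not. Our main task is to show that no nonlinear denoiser escapes this accounting.

### 1.3. Roadmap

Section 2 defines two denoisers. Section 3 states the results, Section 4 proves the main ones, and Section 5 discusses their scope. The appendices contain standard tools and the remaining proofs.

### 1.4. Summary of contributions

The first three items assume the model above, $d\le R\le d^2$, and a sufficiently fine grid.

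- We find the order of $\mathrm{Err}(\Delta)$ for every rank, outside constant-factor windows around the two thresholds. No logarithms are lost, and the optimal denoisers run in polynomial time.
- Between the thresholds, we show that small error and small output rank each force label transfer to fail, already on rank-one images.
- We extend that error bound to log-transformed label transfer, and match it when the error is polynomially small in $\mu$.
- For single-cell data with faint labels and many more genes than cells, we show that the raw counts are asymptotically the best label-preserving estimate over a range of depths.

### 1.5. Related work

**Evaluating denoisers.** Benchmarks repeatedly find that recovering expression values and helping downstream analysis are different achievements [1, 10, 12]. The preprint [23] shows that one denoising score is improper, in that it can rank the truth below a shrunken estimate. Our obstruction is different, since the truth is perfect in both of our metrics.

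**Tradeoffs between losses.** The closest conceptual predecessors are the perception–distortion tradeoff of Blau and Michaeli [5], which costs at most a factor of two in squared error, and its extension to a given classifier [13]. Here the classifier is hidden from the denoiser and the cost is unbounded. Shrinkage is known to harm nearest-neighbour matching after ridge regression [19]. Bias–variance lower bounds for arbitrary estimators appear in [7, 14]. We assume no bound on bias, and the cost we find depends on a detection threshold.

**Low-rank estimation and testing.** The threshold $\delta_{\det}$ combines the spiked-matrix threshold [2, 6, 16] with the nonparametric testing exponent [11]. The divergence estimate in Lemma 4.2 is of the kind used in likelihood-free testing [9]. Our low-rank denoiser combines spatially smoothed PCA [22] with count splitting [4]. The new results are the constrained error curve and the lower bounds behind it.

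### 1.6. Notation

Constants $c,C>0$ depend only on $\mathcal H,B,r,\kappa,\varepsilon$ and may change between lines. The symbol $\asymp$ means equality up to such constants. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the unnormalized Euclidean, Frobenius and operator norms. For scalar $g$, $\|g\|_m^2=m^{-1}\sum_ig(q_i)^2$. Mutual information is $I(\cdot\,;\cdot)$. The random seed of a denoiser is treated as part of the data.

## 2. Kernel ridge regression and low-rank projection

The scaled counts $\mathbf y=(m/\mu)\mathbf X$ are unbiased for $f$.

### 2.1. Kernel ridge regression

Let $\mathcal K$ be the kernel of $\mathcal H$ and $\mathbf K=[\mathcal K(q_i,q_{i'})/m]$. Define
$$\hat f^{\rm KRR}_\lambda=\mathbf K(\mathbf K+\lambda I)^{-1}\mathbf y .$$
This is the image update of STARK without the graph term, applied to $\mathbf y$.

### 2.2. Low-rank projection

Let $\mathcal V_J$ be the space of piecewise polynomials of degree less than $s$ on the partition of $\mathcal Q$ into $J^2$ equal squares, with the norm $\|\cdot\|_m$. Let $P_J$ be the orthogonal projector onto it.

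**Algorithm 2.1** (the denoiser $\hat f^{\rm LR}_\lambda$, for $\lambda\le1$).

1. Set $J=\lceil\lambda^{-1/(2s)}\rceil$, $n=\dim\mathcal V_J$ and $N=\min\{k+1,\lceil\lambda^{-1/(s+1)}\rceil\}$.
2. Assign each read at random to one of three folds, and multiply each fold's counts by $3m/\mu$.
3. Apply $P_J$ to each gene. In an orthonormal basis of $\mathcal V_J$, this gives independent $Y_1,Y_2,Y_3\in\mathbb R^{n\times d}$.
4. Let $\hat P$ project onto the top $N$ eigenvectors of $\hat\Gamma=(Y_1Y_2^T+Y_2Y_1^T)/(2d)$.
5. Return the image with coefficients $\hat PY_3$.

## 3. Theoretical results

Except in Theorem 3.6, we assume that $d\ge r$ is even, that $1\le k\le d$, and that
$$d\le R\le d^2,\qquad m\ge C_0R^{1/(s+1)} .\tag{3.1}$$
The constant $c_0$ below is chosen sufficiently small, and then $C_0$ sufficiently large. Under (3.1),
$$1/R\le\delta_{\min}\le\delta_{\det}\le1/\mu,$$
and $\delta_{\det}/\delta_{\min}$ is at least a positive power of $d$.

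### 3.1. The tradeoff

**Theorem 3.1 (The price of label transfer).** *Under (3.1), $\mathrm{Err}_0\asymp\frac dR\min\{k,(R/d)^{1/(s+1)}\}$, and the following hold.*

*(i) If $\Delta^2\ge C_0\delta_{\det}$, then*
$$\mathrm{Err}(\Delta)\asymp\mathrm{Err}_0+\frac dR\min\{k,\Delta^{-2/(s+1)}\},$$
*and low-rank projection attains this order.*

*(ii) If $C_0\delta_{\min}\le\Delta^2\le c_0\delta_{\det}$, then for every $k\ge1$,*
$$\mathrm{Err}(\Delta)\asymp\frac dR\,\Delta^{-2/s},$$
*and kernel ridge regression attains this order.*

*(iii) If $\Delta^2\le c_0\delta_{\min}$, no denoiser is $\Delta$-faithful.*

For bounded rank, faithfulness thus costs only a constant factor down to $\delta_{\det}$. The error then jumps by a factor of order $(R^2/d)^{1/(2s+1)}$. With no rank constraint, the jump is still of order $(R^2/d)^{1/((s+1)(2s+1))}$.

In regime (ii), the conflict already occurs within a single family of simple images.

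**Theorem 3.2 (Small error or small rank destroys labels).** *Assume (3.1) and $\delta_{\min}\le\Delta^2\le c_0\delta_{\det}$. There is a distribution on labelled images in $\mathcal F_1$ under which $\mathbb E\,\mathrm{Miss}_\Delta>\varepsilon$ for every denoiser that satisfies either of the following conditions:*

*(a) $\mathbb E\|\hat f-f\|^2\le c\,(d/R)\,\Delta^{-2/s}$ under that distribution;*

*(b) $\operatorname{rank}\hat f\le c\,\Delta^{-2/s}$ almost surely.*

One may take $\varepsilon=0.99$. For large $d$, every denoiser with worst-case error $O(\mathrm{Err}_0)$ satisfies (a). Its accuracy on this family is then below 1%.

The upper bounds follow from separate estimates for the scores and for the whole image.

**Proposition 3.3 (Guarantees for the two denoisers).** *Assume (3.1). Let $f\in\mathcal F_k$, and let $U$ be any fixed orthogonal projector of rank $r$.*

*(a) If $\delta_{\min}\le\lambda\le1/\mu$, then $\hat f=\hat f_\lambda^{\rm KRR}$ satisfies*
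$$\mathbb E\|U(\hat f-f)\|^2\le C\lambda,\qquad \mathbb E\|\hat f-f\|^2\le C\lambda^{-1/s}/\mu .$$

*(b) If $\delta_{\det}\le\lambda\le1/\mu$, then $\hat f=\hat f_\lambda^{\rm LR}$ satisfies*
$$\mathbb E\|U(\hat f-f)\|^2\le C\lambda,\qquad \mathbb E\|\hat f-f\|^2\le C\min\{k,\lambda^{-1/(s+1)}\}/\mu .$$

**Remark 3.4.** The price comes from denoising without the reference. A denoiser that is given $U$ can return $U\hat f^{\rm KRR}_{\delta_{\min}}+(I-U)\hat f^{\rm LR}_{1/\mu}$. By Proposition 3.3 and (4.6) below, it has error $O(\mathrm{Err}_0)$ and is faithful whenever $\Delta^2\ge C_0\delta_{\min}$.

### 3.2. The log transform and single-cell data

Let $T(x)=\log(1+\alpha x)$ with $\alpha>0$ fixed. The transform in [1] corresponds to $\alpha=10^4/d$. Suppose that $T$ is applied entrywise to $f$ and $\hat f$ before centring and computing principal directions. Outputs are required to be at least $-1/(2\alpha)$, and the error is still measured before transformation.

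**Proposition 3.5 (Log-transformed label transfer).** *Assume (3.1), $r\ge2$ and $C_0\delta_{\min}\le\Delta^2\le c_0\delta_{\det}$. Fix $\tau\in(0,1)$, and let constants depend also on $\alpha$ and $\tau$. For the transformed test,*
$$\mathrm{Err}(\Delta)\ge c\min\{1,(d/R)\Delta^{-2/s}\}.$$
*This order is attained if $\Delta^{-2/s}\le\mu^{1-\tau}$.*

Finally, regard the $m$ rows as dissociated cells, with no smoothness or row normalization. Let $\mathcal S_A$ be the set of matrices with entries in $[1-A,1+A]$ and $\operatorname{rank}f^\circ\le1$. We return to the untransformed test and put $\rho=R\Delta^2/m$.

**Theorem 3.6 (Raw counts are optimal).** *Consider a sequence of problems with*
$$m\to\infty,\qquad 1\ll\rho\ll\sqrt{d/m},\qquad \Delta\ll A\ll\min\{1,\sqrt{m/\mu}\}.$$
*Uniformly over $\mathcal S_A$ and all labellings, the raw estimate $\mathbf y$ has $\mathbb E\,\mathrm{Miss}_\Delta\to0$ and expected error $(1+o(1))m/\mu$. The constant output $1$ has error $o(m/\mu)$. Nevertheless, every denoiser with $\mathbb E\,\mathrm{Miss}_\Delta\to0$ uniformly satisfies*
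$$\sup_{f\in\mathcal S_A}\mathbb E\|\hat f-f\|^2\ge(1-o(1))\,m/\mu .$$

Both results are proved in Appendix B.

## 4. Proofs of key results

### 4.1. Proof of Theorem 3.2

Put $\beta=(1-\varepsilon)/6$. Fix an integer $L$ with $7/(2L+1)\le\beta$, and let $n_0=(L+r)/\beta$.

**Blocks.** For $n=J^2\le cm$, cut from the grid $n$ square blocks with $\lfloor\sqrt m/J\rfloor$ pixels per side. On block $l$, place a rescaled copy $\psi_l$ of one smooth function with values in $[-1,1]$. Choose it compactly supported in the block, odd under left–right reflection, and equal to $\pm1$ on two rectangles that cover a fraction $1-\beta/2$ of the block.

The $\psi_l$ have pixel mean zero and equal norms $\|\psi_l\|_m$. For small $c$, each rectangle contains at least $\kappa$ pixels, and together the rectangles contain a fraction at least $1-\beta$ of all pixels. Scaling, and interpolation between $L^2$ and $H^{\lceil s\rceil}$, give
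$$\Big\|\sum_lx_l\psi_l\Big\|_{\mathcal H}^2\le Cn^{s-1}|x|^2 .\tag{4.1}$$

**Labels.** Suppose $n\ge n_0$. Set $z_l=l$ for $l\le L$, and $z_l=0$ for $L<l\le L+r$. On the other blocks, called *free*, draw $z_l$ independently and uniformly from $\{-L,\dots,L\}$. Let $g=\sum_lz_l\psi_l$, and let $t_i$ be an integer nearest to $g(q_i)$.

A *test pixel* is one that lies in a rectangle of a free block, so that $t_i=\pm z_l$. Test pixels form a fraction at least $1-2\beta$ of all pixels. We write $\operatorname{avg}$ for the average over them, and $\bar x$ for $x$ clipped to $[-L,L]$.

**Lemma 4.1.** *Let $e$ be a vector in the range of $U$ with $|e|_d\ge4\Delta$. Suppose that $Z_i-g(q_i)e$ is orthogonal to $e$ for all $i$, and vanishes outside blocks $L+2,\dots,L+r$. Put $S_i=\langle\hat f^\circ(q_i),e\rangle_d/|e|_d^2$. Then every test pixel is $\Delta$-clear, and $\hat t_i=t\ne0$ implies $|\bar S_i-t|\le1$.*

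*Proof.* Scores within distance $\Delta$ have values of $g$ within $1/4$, and all pixels in a rectangle of a free block share one score. This proves the first claim.

If $\hat t_i=t\ne0$, one of the $\kappa$ nearest points, say $Z_{i'}$, has label $t$. It lies on the line spanned by $e$. Let $t^*$ be an integer nearest to $\bar S_i$. The first $L+1$ blocks supply $\kappa$ points equal to $t^*e$, so $|g(q_{i'})-S_i|\le|t^*-S_i|$. Since $|g|\le L$, this gives $|g(q_{i'})-\bar S_i|\le1/2$. Finally, $|g(q_{i'})-t|\le1/2$. ∎

Define $\varphi_t(x)=\min\{1,(3-|\bar x-t|)_+\}$. These functions are 1-Lipschitz, and $\sum_t\varphi_t\le6$. By Lemma 4.1, the inequality
$$\operatorname{avg}\mathbb E\varphi_{t_i}(S_i)\le\frac6{2L+1}+2\beta\tag{4.2}$$
implies $\mathbb E\,\mathrm{Miss}_\Delta\ge(1-2\beta)(1-3\beta)>\varepsilon$. It therefore suffices to establish (4.2).

The next lemma is the central estimate. If a change in the image cannot be detected from the counts, it can move a score only in proportion to the norm of the output.

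**Lemma 4.2.** *Let $\nu$ be a finite measure on a finite set. Let $u_0,u_1$ have disjoint supports, with $|u_0|,|u_1|\le A\le1/2$. Put $\eta_x=\int u_x^2\,d\nu$, and assume $\eta_1\le1$.*

*Under $\mathbb P_x$, $x\in\{0,1\}$, draw independent uniform signs $\theta_1,\dots,\theta_p$. Then draw independent Poisson processes $X_j$ with intensities $(1+\theta_j(u_0+xu_1))\nu$. The laws of the data $X$ satisfy*
$$\mathrm{KL}(\mathbb P_1^X\|\mathbb P_0^X)\le D:=3p\,\eta_1(\eta_0+\eta_1).$$
*For every statistic $h=h(X)\in\mathbb R^p$ and every 1-Lipschitz $\varphi:\mathbb R\to[0,1]$,*
$$|\mathbb E_1\varphi(h\cdot\theta)-\mathbb E_0\varphi(h\cdot\theta)|\le\sqrt D+(\mathbb E_0|h|^2)^{1/2}\big((1+A)\sqrt{p\eta_1}+2\big).$$

*Proof.* Under either law, the signs are independent given $X$. Let $M^x_j=\mathbb E_x[\theta_j\mid X]$. If $p_\pm$ are the densities of $X_j$ given $\theta_j=\pm1$ under $\mathbb P_0$, then
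$$\mathbb E_0(M_j^0)^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int(\sqrt{1+u_0}-\sqrt{1-u_0})^2d\nu\le2\eta_0 .$$

Let $\Lambda_\pm$ be the likelihood ratios of intensity $(1\pm u_1)\nu$ to intensity $\nu$, evaluated on $X_j$ restricted to the support of $u_1$. Under $\mathbb P_0$ they are independent of $M_j^0$, and $\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=e^{\sigma\sigma'\eta_1}$. The likelihood ratio of $X_j$ is $\sum_\sigma\frac12(1+\sigma M^0_j)\Lambda_\sigma$. Its second moment is
$$\cosh\eta_1+\mathbb E_0(M_j^0)^2\sinh\eta_1\le1+3\eta_1(\eta_0+\eta_1).$$
Since $\mathrm{KL}\le\chi^2$, summing over $j$ proves the first claim.

Next, $M_j^1=\tanh(\operatorname{artanh}M_j^0+w_j)$, where
$$w_j=\tfrac12\log(\Lambda_+/\Lambda_-)=\int\operatorname{artanh}(u_1)\,dX_j-\int u_1\,d\nu .$$
Using $|\operatorname{artanh}u-u|\le|u|^3/2$ to bound the variance and mean of $w_j$, we obtain
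$$(\mathbb E_0w_j^2)^{1/2}\le(1+A^2/2)\sqrt{\eta_1}+A\eta_1/2\le(1+A)\sqrt{\eta_1}.$$

Let $\Phi_x(X)=\mathbb E_x[\varphi(h\cdot\theta)\mid X]$. The conditional variance of $h\cdot\theta$ is at most $|h|^2$, so $|\Phi_x-\varphi(h\cdot M^x)|\le|h|$. As $\tanh$ is 1-Lipschitz, it follows that $|\Phi_1-\Phi_0|\le|h|(|w|+2)$. Pinsker's inequality gives $|\mathbb E_1\Phi_1-\mathbb E_0\Phi_1|\le\sqrt D$. Applying Cauchy–Schwarz to $\mathbb E_0|\Phi_1-\Phi_0|$ completes the proof. ∎

*Proof of Theorem 3.2.*

**Step 1: The images.** Put $a=4\Delta$ and $p=d/2$. Draw independent uniform signs $\theta_j$, and define
$$\vartheta=(\theta_1,-\theta_1,\dots,\theta_p,-\theta_p),\qquad f(q)=\mathbf 1+a\,g(q)\,\vartheta .\tag{4.3}$$
Take the largest square $n$ with $n^sa^2\le c_1$, where $c_1$ is small enough that (4.1) gives $f\in\mathcal F_1$. For small $c_0$ we have $aL\le1/2$ and $n_0\le n\asymp a^{-2/s}$. Also $n\le cm$ by (3.1). Lemma 4.1 applies with $e=a\vartheta$, and $S_i=h\cdot\theta$ with
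$$h_j=\frac{\hat f^\circ_{2j-1}(q_i)-\hat f^\circ_{2j}(q_i)}{ad},\qquad |h|^2\le\frac{2|\hat f^\circ(q_i)|_d^2}{a^2d}.$$

**Step 2: Small error.** Fix a test pixel $i$ in block $l$, and condition on the other coordinates $z_{-l}$. We compare a given value of $z_l$ with $z_l=0$ by Lemma 4.2.

Here $X_j$ consists of the reads of the $j$th pair of genes. The measure $\nu$ gives mass $\mu/m$ to each point of $[m]\times\{+,-\}$. The functions $u_1$ and $u_0$ are the parts of $\pm ag$ inside and outside block $l$. Hence $\eta_1\le2\mu a^2L^2/n\le1$ and $\eta_0+\eta_1\le2\mu a^2L^2$, so
$$D\le C\,\frac{R^2a^4}{dn}\le C\,(\Delta^2/\delta_{\det})^{(2s+1)/s}.\tag{4.4}$$
This is as small as we wish when $c_0$ is small. Also $Ra^2/n\ge c$, because $\Delta^2\ge\delta_{\min}$. The second term in Lemma 4.2 is therefore at most
$$C\big(\tfrac\mu n\,\mathbb E_0|\hat f^\circ(q_i)|_d^2\big)^{1/2}.$$

Average over $z_l$, over $z_{-l}$ and over test pixels. The event $z_l=0$ has probability $1/(2L+1)$, and $\sum_t\varphi_t\le6$. Thus
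$$\operatorname{avg}\mathbb E\varphi_{t_i}(S_i)\le\frac6{2L+1}+\frac\beta2+C\Big(\frac\mu n\,\mathbb E\|\hat f^\circ\|^2\Big)^{1/2}.\tag{4.5}$$
Now $\|\hat f^\circ\|\le\|\hat f-f\|+aL$ and $\mu a^2\le16c_0$. Under (a), the last term is at most $\beta/2$ for suitable constants, and (4.2) follows.

**Step 3: Small rank.** Let $n'\ge n/2$ be the number of free blocks. The test pixels split into families with one pixel in each free block. Fix a family. If the output has rank at most $cn'$, its vector of scores $(S_i)$ lies in a subspace of dimension at most $cn'$ that is determined by $\mathbf X$.

The vector $(\lfloor\bar S_i\rfloor)$ is determined by $2Ln'$ affine inequalities on this subspace. By Sauer's lemma, it has at most $(2eL/c)^{cn'}\le e^{\beta^2n'}$ possible values, for small $c$. Each value allows at most six labels $t$ per pixel with $\varphi_t(S_i)>0$.

Let $E$ be the event that some possible value allows the true label at more than a fraction $6/(2L+1)+\beta$ of the family. If $z$ were independent of $\mathbf X$, Hoeffding's inequality and a union bound would give $E$ probability at most $e^{-\beta^2n'}$.

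Write $D_*$ for the right side of (4.4). Independence of the $z_l$ gives
$$I(z;\mathbf X)\le\sum_lI(z_l;\mathbf X\mid z_{-l})\le n'D_* .$$
The data processing inequality for KL now yields
$$\mathbb P(E)\le\frac{n'D_*+\log2}{\beta^2n'}\le\beta$$
for small $c_0$. Averaging over families proves (4.2). ∎

### 4.2. Proof of Proposition 3.3

The entries of $\mathbf y-f$ are independent and centred, with variances at most $Bm/\mu$. For any fixed $m\times m$ matrix $H$, it follows that
$$\mathbb E\|H(\mathbf y-f)\|^2\le B\|H\|_F^2/\mu,\qquad \mathbb E\|UH(\mathbf y-f)\|^2\le Br\|H\|_F^2/R,$$
where $H$ acts on pixels and $U$ on genes.

**Part (a).** Let $H=\mathbf K(\mathbf K+\lambda I)^{-1}$. By (A.2), $\|(I-H)f\|^2\le C\lambda$ and $\|H\|_F^2\le C\lambda^{-1/s}$. Both claims follow, since $\lambda^{-1/s}/R\le\lambda\le1/\mu$.

**Part (b).** Let $V=\mathbb EY_1$ and $\Gamma=VV^T/d$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. By (A.2), $f$ is within squared distance $Cl^{-s}$ of a matrix of rank $l$, and so is $P_Jf$. Hence
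$$\sum_{l'>l}\gamma_{l'}\le Cl^{-s},\qquad \gamma_l\le Cl^{-s-1}.$$
Since also $\operatorname{rank}\Gamma\le k+1$, we have $\gamma_{N+1}\le C\lambda$ and $\sum_{l>N}\gamma_l\le CN\lambda$.

Put $\Xi_x=Y_x-V$, and let the columns of $Q$ be an orthonormal basis of the row space of $V$. For a unit vector $u$,
$$|u^T(\hat\Gamma-\Gamma)u|\le\frac{|V^Tu|\,\|(\Xi_1+\Xi_2)Q\|_{\rm op}+\|\Xi_1\Xi_2^T\|_{\rm op}}d\le\tfrac12u^T\Gamma u+\zeta,$$
where
$$\zeta=\big(\|(\Xi_1+\Xi_2)Q\|_{\rm op}^2+\|\Xi_1\Xi_2^T\|_{\rm op}\big)/d .$$
Lemma B.1 gives $\mathbb E\zeta\le C\sqrt{nd}/R$. This is at most $C\lambda$, because $\lambda\ge\delta_{\det}$.

If $\hat Pu=0$, the min–max principle gives $u^T\hat\Gamma u\le\frac32\gamma_{N+1}+\zeta$. Thus $G=(I-\hat P)\Gamma(I-\hat P)$ satisfies
$$\|G\|_{\rm op}\le3\gamma_{N+1}+4\zeta,\qquad \operatorname{tr}G\le N\|G\|_{\rm op}+\sum_{l>N}\gamma_l .$$

The error has three parts.

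- Replacing $f$ by $P_Jf$ costs at most $C\lambda$ in both norms, by (A.1).
- Applying $\hat P$ costs $\operatorname{tr}G$ in total, and at most $r\|G\|_{\rm op}$ after applying $U$.
- The noise $\hat P\Xi_3$ costs at most $CN/\mu$ in expectation, and $CN/R$ after applying $U$, because $\Xi_3$ is independent of $\hat P$.

The inequalities $\lambda\le1/\mu$ and $N/R\le C\lambda$ complete the proof. ∎

### 4.3. Proof of Theorem 3.1

**Step 1: Upper bounds.** Suppose that $i$ is $\Delta$-clear and $|\hat Z_i-Z_i|_d\le\Delta/4$. The $\kappa$ points nearest to $\hat Z_i$ lie within $3\Delta/4$ of it, hence within $\Delta$ of $Z_i$. They all have label $t_i$. Since centring is a contraction,
$$\mathrm{Miss}_\Delta\le16\,\|U(\hat f-f)\|^2/\Delta^2 .\tag{4.6}$$
Apply Proposition 3.3(b) with $\lambda=\min\{c\Delta^2,1/\mu\}$ for (i), and Proposition 3.3(a) with $\lambda=c\Delta^2$ for (ii). Part (b) with $\lambda=1/\mu$ bounds $\mathrm{Err}_0$.

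**Step 2: The unconstrained lower bound.** Let $n$ be the largest square not exceeding $\min\{k,\mu^{1/(s+1)}\}$. Give the $j$th pair of genes the patterns $1\pm b\sum_l\theta_{jl}\psi_l$, with signs $\theta_{jl}$ and $b^2=cn/\mu$. These images lie in $\mathcal F_k$ by (4.1). Changing one sign changes the law of the counts by at most $C\mu b^2/n\le1/2$ in KL divergence. Assouad's lemma [21, Theorem 2.12] gives $\mathrm{Err}_0\ge cn/\mu$.

**Step 3: Parts (ii) and (iii).** The lower bound in (ii) follows from Theorem 3.2(a).

For (iii), use (4.3) with $a=4\sqrt{c_0\delta_{\min}}\ge4\Delta$ and $n$ chosen as before. Given $z_{-l}$, the joint law of $(\theta,\mathbf X)$ has KL divergence at most
$$Ra^2L^2/n\le Cc_0^{(s+1)/s}$$
from its law when $z_l=0$. Pinsker's inequality gives (4.2) for every denoiser.

**Step 4: The lower bound in (i).** Let $n$ be the largest square not exceeding $\min\{k,c_2\Delta^{-2/(s+1)}\}$, with $c_2$ small. Step 2 suffices if $n<n_0$, or if $\mu\Delta^2$ exceeds a small constant. Assume neither holds. Since $\Delta^2\ge1/R$, (3.1) gives $n\le p=d/2$ and $n\le cm$.

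Form $V\in\mathbb R^{p\times n}$ by stacking $\lfloor p/n\rfloor$ independent Haar elements of $SO(n)$, each multiplied by $\sqrt n$, and padding with zero rows. Extend each column antisymmetrically, as in (4.3), to a vector $v_l\in\mathbb R^d$. The $v_l$ are orthogonal, with a common value $|v_l|_d^2=\omega\in[1/2,1]$. Set
$$f=\mathbf 1+b\sum_l\psi_lv_l,\qquad b=6L\sqrt n\,\Delta .$$
Then $|f_j-1|\le6Ln\Delta$ and $\|f_j-1\|^2_{\mathcal H}\le Cn^{s+1}\Delta^2$. As $s>1$, we have $f\in\mathcal F_k$ for small $c_2$.

Draw $z$ and the labels as in Section 4.1, independently of $(V,\mathbf X)$, and put $w=\sum_lz_lv_l$. The $n$ nonzero principal variances of $f$ are equal. We may therefore let $U$ project onto $w,v_{L+2},\dots,v_{L+r}$.

Lemma 4.1 applies with $e=bw/|z|^2$, since $|e|_d\ge b/(L\sqrt{2n})\ge4\Delta$. For a test pixel in block $l$,
$$S_i=\frac{\langle\hat f^\circ(q_i),w\rangle_d}{b\omega}=S_i'+z_l\,\frac{\langle\hat f^\circ(q_i),v_l\rangle_d}{b\omega},$$
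where $S_i'$ is independent of $z_l$.

We bound the last term by an information argument in the manner of [18]. Comparison with the constant image gives $I(V;\mathbf X)\le Rb^2$. By (A.3) and the Donsker–Varadhan inequality, a matrix $M$ with $\|M\|_F\le1$ that depends only on $\mathbf X$ and $n$ further bits satisfies
$$\mathbb E\langle M,V\rangle_F^2\le C(Rb^2+n)\le CRb^2 .$$

Take a family of test pixels $i_l$, one per free block. Let $H$ have entries $H_{jl}=\hat f^\circ_{2j-1}(q_{i_l})-\hat f^\circ_{2j}(q_{i_l})$, with zero columns for the other blocks. Obtain $M$ from $H/\|H\|_F$ by choosing the sign of each column so that its inner product with the same column of $V$ is nonnegative. Cauchy–Schwarz gives
$$\sum_l\mathbb E|\langle\hat f^\circ(q_{i_l}),v_l\rangle_d|\le Cb\Big(\mu\sum_l\mathbb E|\hat f^\circ(q_{i_l})|_d^2\Big)^{1/2}.$$
Averaging over families, we obtain
$$\operatorname{avg}\mathbb E|S_i-S'_i|\le C\big(\tfrac\mu n\,\mathbb E\|\hat f^\circ\|^2\big)^{1/2}.$$

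Here $\|\hat f^\circ\|\le\|\hat f-f\|+b$, and $\mu b^2/n=36L^2\mu\Delta^2$ is small. If the worst-case error is at most $cn/\mu$, the right side is at most $\beta$. Then (4.2) holds, so the denoiser is not faithful. ∎

## 5. Discussion

In this model, the disagreement between relative error and label transfer is unavoidable. Low-rank projection and spatial smoothing are each optimal, on opposite sides of $\delta_{\det}$. For bounded rank and within (3.1), a margin $\Delta$ can be resolved once $R\gtrsim\Delta^{-2-2/s}$. It can be resolved with rate-optimal error only once $R\gtrsim\sqrt d\,\Delta^{-2-1/s}$. Between these budgets, selecting a method by relative error selects against label transfer. Giving the denoiser the reference directions removes the conflict.

The bounds are worst-case statements with unspecified constants, and we do not claim that the dataset in [1] lies in a particular regime. The lower bounds cover all denoisers, including STARK, but the denoisers in the upper bounds are not constrained to the simplex. Under the log transform we have treated only regime (ii). We prove no lower bound for kNN overlap, the third metric in [1]. That metric is invariant under rescaling of the output, so its price may be different.

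## Appendix A. Background information

**Approximation.** For $J\le c\sqrt m$, $g\in\mathcal H$ and $v\in\mathcal V_J$,
$$\|g-P_Jg\|_m^2\le CJ^{-2s}\|g\|_{\mathcal H}^2,\qquad \max_iv(q_i)^2\le CJ^2\|v\|_m^2 .\tag{A.1}$$
For the first bound, the Bramble–Hilbert lemma [8] and Sobolev embedding give squared uniform error at most $CJ^{2-2s}|g|^2_{H^s(Q)}$ on each square $Q$. Each square holds at most $Cm/J^2$ pixels, and we sum over squares. The second bound follows from the equivalence of norms on polynomials of bounded degree, sampled on a fine grid.

Let $(\Lambda_l,\phi_l)$ be the eigenpairs of $\mathbf K$, with $\|\phi_l\|_m=1$. The unit ball of $\mathcal H$, restricted to the pixels, is an ellipsoid with semiaxes $\sqrt{\Lambda_l}$. Together with (A.1), this gives
$$\sum_l\langle g,\phi_l\rangle_m^2/\Lambda_l\le\|g\|_{\mathcal H}^2,\qquad \Lambda_l\le Cl^{-s}.\tag{A.2}$$

**Haar matrices.** A 1-Lipschitz function on $SO(n)$ is subgaussian with variance proxy $C/n$ [15, Chapter 5]. Hence the centred matrix $V$ of Section 4.3 satisfies
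$$\mathbb E\exp(c\langle M,V\rangle_F^2)\le2\quad\text{for every fixed }M\text{ with }\|M\|_F\le1.\tag{A.3}$$

**Matrix inequalities.** Let $A_j$ be independent matrices with at most $n$ rows and columns, and put $\ell=\log(2n)$. Define
$$\sigma^2=\max\Big\{\Big\|\sum_j\mathbb EA_jA_j^T\Big\|_{\rm op},\ \Big\|\sum_j\mathbb EA_j^TA_j\Big\|_{\rm op}\Big\}.$$
For centred matrices, [20] gives
$$\mathbb E\Big\|\sum_jA_j\Big\|_{\rm op}^2\le C\big(\ell\sigma^2+\ell^2\,\mathbb E\max_j\|A_j\|_{\rm op}^2\big).\tag{A.4}$$
For positive semidefinite matrices, [20] gives
$$\mathbb E\Big\|\sum_jA_j\Big\|_{\rm op}\le C\Big(\Big\|\sum_j\mathbb EA_j\Big\|_{\rm op}+\ell\,\mathbb E\max_j\|A_j\|_{\rm op}\Big).\tag{A.5}$$
For deterministic $A_j$ and independent standard Gaussians $g_j$, [3] gives
$$\mathbb E\Big\|\sum_jg_jA_j\Big\|_{\rm op}\le C(\sigma+\ell^{3/2}v),\qquad v^2=\Big\|\sum_j\operatorname{vec}A_j(\operatorname{vec}A_j)^T\Big\|_{\rm op}.\tag{A.6}$$

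## Appendix B. Deferred proofs

**Lemma B.1.** *In the setting of Proposition 3.3(b),*
$$\mathbb E\|\Xi_1Q\|_{\rm op}^2+\mathbb E\|\Xi_1\Xi_2^T\|_{\rm op}\le C\sqrt{nd}/\mu .$$

*Proof.* The columns $\xi_j$ of $\Xi_1$ and $\xi_j'$ of $\Xi_2$ are independent and centred, with covariances at most $(3B/\mu)I$. By (A.1), each read changes a column by at most $C\sqrt n/\mu$. Each gene has at most $B\mu$ reads in expectation. Since $\mu\ge1$, Rosenthal's inequality in Hilbert space [17] gives $\mathbb E|\xi_j|^x\le C_x(n/\mu)^{x/2}$ for all $x\ge2$.

Let $W=\max_j\max\{|\xi_j|,|\xi'_j|\}$. Then $\mathbb EW^4\le C_xd^{4/x}(n/\mu)^2$ for $x\ge4$. Also
$$n\le C\delta_{\det}^{-1/s}\le Cd^{3/(2s+1)},$$
and this exponent is less than one. Taking $x$ large gives
$$\ell^4\,\mathbb EW^4\le Cnd/\mu^2,\qquad \ell n\le C\sqrt{nd}.\tag{B.1}$$

Write $\Xi_1Q=\sum_j\xi_jQ_{j\cdot}$. Its variance parameter is at most $Cn/\mu$, so (A.4) and (B.1) bound the first term.

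For the second term, symmetrize $\sum_j\xi_j\xi_j'^T$ with Gaussian multipliers, and apply (A.6) conditionally on the columns. By (A.5), the resulting random parameters satisfy
$$\mathbb E\sigma^2\le C(nd/\mu^2+\ell\,\mathbb EW^4),\qquad \mathbb Ev^2\le C(d/\mu^2+\ell\,\mathbb EW^4).$$
Now use (B.1) and $\ell^3\le Cn$. ∎

*Proof of Proposition 3.5.* Divide $T$ by $T'(1)$, which only rescales $\Delta$ by a constant.

**Lower bound.** Use the images (4.3). Their centred transforms are $ag(q_i)\vartheta+e_i$, where $e_i\in\operatorname{span}\{\mathbf 1,\vartheta\}$ and $|e_i|_d\le Ca^2$. Since $r\ge2$, these vectors lie in the range of $U$. For small $a$, test pixels remain clear.

Put $H_i=(T\hat f)^\circ(q_i)$ and $S_i=\langle H_i,\vartheta\rangle_d/a$. Up to a term independent of $i'$,
$$|\hat Z_i-Z_{i'}|_d^2=a^2\big[(g(q_{i'})-S_i)^2+O(|H_i|_d+a)\big].$$
If $|H_i|_d+a$ is below a small constant, the comparison in Lemma 4.1 shows that $\hat t_i=t$ forces $|\bar S_i-t|\le2$. In that case $\varphi_t(S_i)=1$.

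The derivation of (4.5) applies to any statistic, and so to $(T\hat f)^\circ$. Because $T$ is Lipschitz on the permitted outputs,
$$\|(T\hat f)^\circ\|\le C(\|\hat f-f\|+a).$$
Suppose that the error is at most $c\min\{1,n/\mu\}$. Then the right side of (4.5) is at most $6/(2L+1)+\beta$. By Markov's inequality, $|H_i|_d$ is too large with average probability at most $\beta$. Hence $\mathbb E\,\mathrm{Miss}_\Delta>\varepsilon$ as before.

**Upper bound.** Put $\lambda=c\Delta^2$, $J=\lceil\lambda^{-1/(2s)}\rceil$, $\sigma^2=J^2/\mu$ and $M=\lceil s/\tau\rceil$. The hypotheses give $\sigma^2\le C\mu^{-\tau}$ and $\Delta^2\ge\mu^{-s}$, and they force $\mu$ to be large when $c_0$ is small. We may therefore assume $\sigma\le1$ and $\sigma^{2M+2}\le\lambda$.

Extend $T$ from $\mathcal I=[-1/(2\alpha),2B]$ to a smooth function on $\mathbb R$ with bounded derivatives. Split the reads into $M+1$ folds, scale each to be unbiased, and apply $P_J$. At a given pixel and gene, this yields independent $x_0,\dots,x_M$ with mean $\tilde f=P_Jf$. By (A.1) and Rosenthal's inequality, their centred $L^x$ norms are at most $C_x\sigma$. Set
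$$\hat T=\sum_{l=0}^M\frac{T^{(l)}(x_0)}{l!}\prod_{l'=1}^l(x_{l'}-x_0).$$
Given $x_0$, the mean of $\hat T$ is the Taylor polynomial of $T$ at $x_0$, evaluated at $\tilde f$. Hence
$$|\mathbb E\hat T-T(\tilde f)|\le C\sigma^{M+1},\qquad \|\hat T-T(\tilde f)\|_{L^x}\le C_x\sigma .$$

Clip $\hat T$ to $T(\mathcal I)$, and let $\hat f\in\mathcal I$ be its preimage. The value $T(f)$ is at distance at least some constant $c'>0$ from the ends of $T(\mathcal I)$. Clipping therefore moves $\hat T$ by at most
$$|T(\tilde f)-T(f)|+\big(|\hat T-T(\tilde f)|-c'\big)_+ .$$
So $T(\hat f)$ has bias at most $C(|\tilde f-f|+\sigma^{M+1})$ and variance at most $C\sigma^2$. Independence across genes and (A.1) give
$$\mathbb E\|U(T\hat f-Tf)\|^2\le C(\lambda+r\sigma^2/d)\le C\lambda,\qquad \mathbb E\|\hat f-f\|^2\le C(\lambda+\sigma^2).$$
The first bound gives faithfulness, as in (4.6). The second has the required order. ∎

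*Proof of Theorem 3.6.* The entries of $\mathbf y$ have variance $(1+o(1))m/\mu$, and (4.6) gives $\mathbb E\,\mathrm{Miss}_\Delta\le Cr/\rho$. The constant output has error at most $A^2$. This proves the first two claims.

For the lower bound, fix an integer $L\ge3$ and put $a=4\Delta$. Reserve $\kappa$ cells for each value $z_i\in\{0,\dots,L\}$. For the other cells, independently take $z_i=L$ with probability $1/L$ and $z_i=0$ otherwise. With independent uniform signs $\theta_1,\dots,\theta_d$, set
$$f_j(q_i)=1+az_i\theta_j,\qquad t_i=z_i .$$
Eventually $f\in\mathcal S_A$, and all cells are clear.

Let $S_i=\langle\hat f^\circ(q_i),\theta\rangle_d/a$ and $z_*=m^{-1}\sum_iz_i$. The label $0$ can be returned only if $S_i+z_*\le1$. The label $L$ can be returned only if $S_i+z_*\ge L-1$.

Fix an unreserved cell $i$ and condition on $z_{-i}$. Apply Lemma 4.2 with $p=d$ and $\nu$ of mass $\mu/m$ per cell, comparing $z_i=L$ with $z_i=0$. Take
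$$h=\frac{\hat f^\circ(q_i)}{adL},\qquad \varphi(x)=\min\Big\{1,\Big(x+\frac1{mL}\sum_{i'\ne i}z_{i'}\Big)_+\Big\}.$$
Here $\eta_1=\mu a^2L^2/m\to0$, $p\eta_1=16L^2\rho\to\infty$ and $D=O(\rho^2m/d)\to0$.

Average over $z_{-i}$ and $i$. The probability of a wrong label tends to zero under both values of $z_i$, and $\mathbb P(z_i=0)=1-1/L$. We obtain
$$1-\frac2L-o(1)\le(1+o(1))\left(\frac\mu m\cdot\frac{\mathbb E\|\hat f^\circ\|^2}{1-1/L}\right)^{1/2}.$$
Finally, $\|\hat f^\circ\|\le\|\hat f-f\|+aL$ and $a=o(\sqrt{m/\mu})$. Hence
$$\liminf\ \frac\mu m\sup_{f\in\mathcal S_A}\mathbb E\|\hat f-f\|^2\ge(1-2/L)^2(1-1/L).$$
Letting $L\to\infty$ proves the theorem. ∎
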